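# Limits to Global Warming (Lower Bounds for Monotone Filtering of Soft Regular Constraints)

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove unconditional size lower bounds for three ways of filtering soft regular constraints: shortest paths in a graph, monotone dynamic programming with polynomially bounded values, and unit propagation on clauses. Consider $n$ variables over a fixed alphabet and automata with $m$ transitions, where $m$ is at least a constant and at most polynomial in $n$. For the violation measures of van Hoeve, Pesant and Rousseau, all three methods need worst-case size $n^{1-o(1)}m$, so the graphs of those authors are nearly optimal. For the edit distance to accepted strings of length $n$, with cost bounds up to $k\le n$, they need size $n^{-o(1)}m\,(n+n\min(k,m)+k^2)$. For graphs and dynamic programs this is tight up to a factor $n^{o(1)}$ when $k\le m$ or $k=\Omega(n)$. One fixed automaton already requires size $n^2/2^{O(\sqrt{\log n})}$.

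## 1 Introduction

The `regular` constraint [12] states that a sequence of $n$ variables spells a string accepted by a given automaton. If the automaton has $m$ transitions, the constraint can be filtered on a graph with $O(nm)$ arcs, or through a decomposition of the same size [3, 15]. Van Hoeve, Pesant and Rousseau [11] showed that softening it costs little. After weighted arcs are added, a shortest path gives the Hamming distance or the edit distance to the language, and the graph still has $O(nm)$ arcs.

Their edit distance ranges over accepted strings of any length. A roster of $n$ days, however, has to be repaired into another roster of $n$ days. He, Flener and Pearson [10] observed that the graph can underestimate this cost. They gave a dynamic program that is quadratic in $n$, and a variant that is faster when the cost is small. In terms of graphs, this approach takes $O(n(k+1)m)$ arcs for cost bound $k$. It is natural to ask whether better placed arcs, a better recurrence or a better decomposition could remove one of the three factors.

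In this paper we give lower bounds for all three methods. The graphs may have cycles and may inspect the variables repeatedly and in any order. The dynamic programs may use arbitrary monotone binary operations on polynomially bounded integers. The decompositions may be arbitrary sets of clauses. The alphabet is fixed, and $m$ lies between a constant and a polynomial in $n$. We obtain the following worst-case bounds.

- For the hard constraint, and hence for both measures of [11], size $n^{1-o(1)}m$ is necessary.
- For the length-preserving edit distance with cost bounds up to $k\le n$, size $n^{1-o(1)}km$ is necessary if $k\le m$ or $k=\Omega(n)$. In particular, size $n^{2-o(1)}m$ is necessary when the cost bound is unrestricted.
- For one fixed automaton, preserving the length raises the size of the best graph from $O(n)$ to $n^{2-o(1)}$.

These bounds use no complexity hypothesis. They apply to the three methods above and not to arbitrary algorithms.

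The closest earlier work is that of Bessiere, Katsirelos, Narodytska and Walsh [4]. They convert clause decompositions into monotone circuits and conclude that `alldifferent` has no decomposition of polynomial size. The conversion makes one copy of the formula per round of propagation, so it loses too much to determine an exponent. We avoid this loss by counting all copies of a gate as one object.

Our counting follows the approximation method of Razborov [16], in the form used by Alon and Boppana [2] for cliques of fixed size. Lower bounds for gates with numerical values go back to Pudlák [14] and to Haken and Cook [9]. Our hard function combines a clique with an equation $a_1+a_2+a_3=\text{constant}$. A nearly quadratic monotone bound is known for the related Boolean convolution [8], but that function has many outputs, whereas a consistency check has one. We handle the equation by amplifying Erdős's random construction of sum-free sets [6]. Writing clique problems as strings is familiar from conditional lower bounds [1, 5], and Potechin and Shallit [13] use the length of a string to remember a vertex.

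Section 2 defines the constraints and the three methods. Section 3 proves a lower bound for a monotone function, and Section 4 expresses this function by a soft regular constraint in two ways. Section 5 derives the main theorems, and Section 6 concludes.

## 2 Background

Let $M=(Q,\Sigma,\delta,q_0,Q_{\rm acc})$ be a deterministic finite automaton (DFA) with a partial transition function, all of whose states are reachable. Let $\mathbf x=\langle x_1,\dots,x_n\rangle$ have nonempty domains $D_1,\dots,D_n\subseteq\Sigma$. Insertions, deletions and substitutions have unit cost.

**Definition 1 (Violation measures).** For $\sigma\in\Sigma^n$, the measure

- *var* is the least Hamming distance from $\sigma$ to a string in $L(M)\cap\Sigma^n$;
- *edit* is the least edit distance from $\sigma$ to a string in $L(M)$;
- *len* is the least edit distance from $\sigma$ to a string in $L(M)\cap\Sigma^n$.

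The constraint `soft_regular`$[\star](\mathbf x,M,z)$ holds if the measure $\star$ of $\mathbf x$ is at most $z$.

**Example 1.** Let $L(M)=a(aa)^*\cup b^*$ and let $n$ be even. For $\sigma=a^n$, the measure *edit* is $1$ and the measure *len* is $n$.

We call $k=\max D_z$ the *cost bound*. The domains are *feasible* if some $\sigma\in D_1\times\dots\times D_n$ has measure at most $k$. Every algorithm achieving domain consistency decides feasibility, so it suffices to prove lower bounds for this task. For $k=0$, all three measures give the hard constraint.

**Definition 2 (Checker).** Fix $M$, $n$, $k$ and a measure. A *checker* is an object of one of the following kinds that is correct for all nonempty domains.

1. A *graph checker* is a directed multigraph with a source, a sink and nonnegative integer arc costs. An arc is either always present, or has a label $(i,v)$ and is present exactly when $v\in D_i$. The domains are feasible if and only if there is a source–sink path of cost at most $k$. The size is the number of arcs.
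2. A *program checker* of range $R$ is a sequence of instructions $g:=\varphi_g(g',g'')$ with values in $\{0,\dots,R\}$. Each operand is an earlier result or the 0/1 indicator of a condition $v\in D_i$. Each $\varphi_g$ is nondecreasing in both arguments. The domains are feasible if and only if the last result is positive. The size is the number of instructions.
3. A *clause checker* is a CNF formula on propositions $[x_i=v]$ and auxiliary propositions. We set $[x_i=v]$ to false if $v\notin D_i$, and to true if $D_i=\{v\}$. The domains are feasible if and only if unit propagation then finds no conflict. The size is the number of literal occurrences.

A checker may depend on $M$, $n$ and $k$ in any way. The graphs of [11] are graph checkers, since an arc whose cost rises when values are removed can be written as parallel arcs. Recurrences built from minima and sums of costs are program checkers of range $k+1$, where a cost $c$ is stored as $\max(0,k+1-c)$. A decomposition of a domain consistency propagator in the sense of [4] is a clause checker once $D_z$ is fixed.

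For comparison, we express the dynamic programming approach of [10] as a graph.

**Proposition 1.** *Over a fixed alphabet, if $M$ has $m\ge1$ transitions, the measure len has graph checkers and program checkers (of range $k+1$) of size $O(n(k+1)m)$.*

**Proof.** Take the nodes $(i,j,q)$ with $0\le i,j\le n$, $|i-j|\le k$ and $q\in Q$. For every transition $\delta(q,y)=q'$ and every $v\in\Sigma$, add an arc from $(i-1,j-1,q)$ to $(i,j,q')$ with label $(i,v)$. Its cost is $0$ if $v=y$ and $1$ otherwise. Add unlabelled arcs of cost $1$ from $(i,j-1,q)$ to $(i,j,q')$ for insertions, and from $(i-1,j,q)$ to $(i,j,q)$ for deletions. The source is $(0,0,q_0)$, and the nodes $(n,n,q)$ with $q$ accepting are joined to the sink at cost $0$.

Paths of cost at most $k$ are exactly the alignments of cost at most $k$ with accepted strings of length $n$. The graph is acyclic, so its shortest path recurrence is a program checker. □

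## 3 A Hard Monotone Function

Throughout this section $r\ge2$ is fixed, and constants in $O(\cdot)$ may depend on $r$. Let $N,L\ge1$. We use $r+3$ disjoint sets of vertices, called *parts*. Each of $V_1,\dots,V_r$ consists of $N$ *ordinary* vertices. Each of $X_1,X_2,X_3$ is a copy of $\{0,\dots,L-1\}$, and its vertices are called *positions*.

A *solution* is a set with one vertex from each part whose three positions sum to $L-1$. There are $N^rL(L+1)/2$ solutions.

**Definition 3 (Common clique function).** There is a Boolean variable $e_{auv}$ for each position $a$ and each unordered pair $u,v$ of ordinary vertices from different parts. The function $f_{r,N,L}$ equals $1$ if there is a solution $W$ such that $e_{auv}=1$ whenever $\{a,u,v\}\subseteq W$.

Thus an input $G$ gives an $r$-partite graph $G_a$ for each position $a$. The function asks for three positions with the prescribed sum whose graphs share an $r$-clique.

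### 3.1 Derivation Schemes

We first put the three kinds of checker into a common form. Boolean functions are ordered pointwise, and a *chain* is a totally ordered set of functions.

**Definition 4 (Scheme).** A *scheme* is a finite set $\mathcal F$ of Boolean functions, containing the constants and the variables, together with a list of pairs of chains in $\mathcal F$. On an input $G$, members of $\mathcal F$ are *derived* by the following rules.

1. The constant $1$ and the variables that equal $1$ in $G$ are derived.
2. If $F'$ is derived and $F'\le F$, then $F$ is derived.
3. If $(\mathcal C',\mathcal C'')$ is a listed pair, $F'\in\mathcal C'$ and $F''\in\mathcal C''$ are derived, and $F'\wedge F''\le F$, then $F$ is derived.

It is a scheme *for* $f\in\mathcal F$ if $f$ is derived on every input $G$ with $f(G)=1$.

A *projection* assigns domains $D_1(G),\dots,D_n(G)$ to each input $G$. Each domain is either independent of $G$ or is controlled by one variable $e$. In the latter case it equals $\{0,1\}$ if $e=1$ and $\{0\}$ if $e=0$. The projection *expresses* $f$ if its domains are feasible exactly when $f(G)=1$.

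**Lemma 1.** *Suppose that a projection expresses $f$ and that the constraint has a checker of size $s$. Then $f$ has a scheme with at most $2s$ pairs. The number of functions in the scheme is polynomial in $s$, $k$, the number of variables and, for programs, $R$.*

**Proof.** Under a projection, each condition $v\in D_i$ is a constant or a variable.

*Graphs.* For a node $u$ and $0\le j\le k$, let $F_{u,j}$ state that $u$ is at distance at most $j$ from the source. For fixed $u$ these functions form a chain. For an arc $(u,u')$ of cost $c$, let $\pi$ be the function stating that it is present, and list the pair $(\{F_{u,j}\}_j,\{\pi\})$. We have $F_{u,j}\wedge\pi\le F_{u',j+c}$ whenever $j+c\le k$. Following a path of cost at most $k$ therefore derives $f=F_{{\rm sink},k}$ from $F_{{\rm source},0}=1$.

*Programs.* For each result or indicator $g$, the functions $F_{g,j}=[g\ge j]$ with $0\le j\le R$ form a chain. For each instruction, list the chains of its two operands. By monotonicity of $\varphi_g$,
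$$F_{g',g'(G)}\wedge F_{g'',g''(G)}\le F_{g,g(G)}.$$
By induction, $F_{g,g(G)}$ is derived on $G$ for every $g$. If the last result is positive, rule 2 derives $f$.

*Clauses.* Consider the literals of the propositions that occur in the formula. Let $\Lambda_0$ consist of those made true by the domains. Obtain $\Lambda_{t+1}$ from $\Lambda_t$ by adding each literal that lies in a clause whose other literals all have their negations in $\Lambda_t$. We continue even after a conflict. The sets are stable from $T=2s$ on, and unit propagation finds a conflict exactly when $\Lambda_T$ contains the negations of all literals of some clause.

Let $U^t_\ell$ state that $\ell\notin\Lambda_t$. Each $U^0_\ell$ is a constant or a variable, and
$$U^{t+1}_\ell=U^t_\ell\wedge\bigwedge_{C\ni\ell}\ \bigvee_{\ell'\in C\setminus\{\ell\}}U^t_{\neg\ell'},\qquad f=\bigwedge_C\ \bigvee_{\ell\in C}U^T_{\neg\ell},$$
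where $C$ ranges over the clauses. Write the conjunctions as binary ones, in the same way for every $t$, and put all subexpressions into $\mathcal F$.

One round has $s$ binary conjunctions. Since $U^{t+1}_\ell\le U^t_\ell$ for all $\ell$, the left operands of a given conjunction form a chain as $t$ varies, and so do its right operands. Hence one pair serves that conjunction in all rounds. At most $s$ further pairs serve the expression for $f$. By induction, every subexpression with value $1$ is derived, using rule 2 for disjunctions and rule 3 for conjunctions. □

### 3.2 Random Negative Inputs

Let $h\ge1$ be an integer, to be chosen later. We use $r+1$ colours, and each colour has its own $3h$ *trials*. Independently for each trial, choose $\theta,\beta_1,\beta_2$ independently and uniformly in $\mathbb R/\mathbb Z$, and put
$$\beta_3=-\theta(L-1)-\beta_1-\beta_2.$$
A position $a\in X_i$ *passes* the trial if $\theta a+\beta_i\in(0,1/3)$ modulo $1$. It is *admissible* for a colour if it fails fewer than $h$ trials of that colour.

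For each $i$, the pair $(\theta,\beta_i)$ is uniform. For distinct $a,a'\in X_i$, the pair $(\theta a+\beta_i,\theta a'+\beta_i)$ is then uniform too, because $a-a'$ is a nonzero integer. So the positions of one part pass a trial pairwise independently, each with probability $1/3$.

Next, give every vertex a uniform colour, independently of everything else. A set of vertices is *small* if it has at most $r+1$ elements and at most one in each part. A small set is *good* if its colours are distinct and each of its positions is admissible for its own colour. Subsets of good sets are good.

For an outcome $\omega$ of these choices, define the input $G^\omega$ by setting $e_{auv}=1$ exactly when $\{a,u,v\}$ is good.

**Lemma 2.** *We always have $f_{r,N,L}(G^\omega)=0$. Every small set is good with probability at least $\rho=((r+1)27^h)^{-(r+1)}$.*

**Proof.** Suppose that all variables within some solution equal $1$. Its ordinary vertices then have $r$ distinct colours. Its three positions must all have the remaining colour, and must be admissible for it. In each trial of that colour, their three values $\theta a+\beta_i$ sum to $0$ modulo $1$, so they cannot all lie in $(0,1/3)$. This gives at least $3h$ failures in total. One of the positions thus fails at least $h$ trials, a contradiction.

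For the second claim, prescribe distinct colours for the small set. Each vertex receives its prescribed colour with probability $1/(r+1)$. Each position passes all trials of its prescribed colour with probability $27^{-h}$. These events are independent. □

A *sunflower* is a family of distinct sets any two of which have the same intersection, called the *core*. Removing the core from a member leaves its *petal*. Erdős and Rado [7] proved that any family of more than $j!(p-1)^j$ sets of size $j$ contains a sunflower with $p$ members. We call a sunflower of small sets *aligned* if all its members meet the same parts. Put
$$p_0=64(r+1)^{r+1}2^h,\qquad p=6^{9h}p_0.$$
The point of the next lemma is that $p=2^{O(h)}$, while the error probability decreases like $2^{-h^2}$.

**Lemma 3.** *For an aligned sunflower with $p$ members, the probability that the core is good and no member is good is at most $4\cdot2^{-h^2}$.*

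**Proof.** Condition on the colours of the core, which we may assume to be distinct. Assign to each part met by the petals a different colour that is not used on the core. This is possible because the members are small.

We maintain a family of *survivors*, initially all $p$ members. For each part $X_i$ met by the petals, reveal the $3h$ trials of its assigned colour one at a time. If at least a sixth of the survivors have a position in $X_i$ that passes the trial, keep only these. Otherwise keep all survivors and call the trial *wasted*. At most $9h$ trials are revealed, so at least $p_0$ members survive throughout.

The survivors have distinct positions in $X_i$. If there are $y$ survivors, the number that pass the next trial has mean $y/3$ and variance $2y/9$. By Chebyshev's inequality, this trial is wasted with probability at most $8/y\le8/p_0$, whatever happened earlier. The probability that at least $h$ trials for $X_i$ are wasted is therefore at most
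$$\binom{3h}{h}\Big(\frac8{p_0}\Big)^h\le\Big(\frac{64}{p_0}\Big)^h\le2^{-h^2}.$$
A final survivor fails only wasted trials. So, except with probability $3\cdot2^{-h^2}$, every position in the petal of a final survivor is admissible for the colour assigned to its part.

Now reveal the colours of the petals. They are disjoint, so each surviving petal independently receives exactly the assigned colours with probability at least $(r+1)^{-(r+1)}$. The probability that none does is at most $\exp(-64\cdot2^h)\le2^{-h^2}$. Outside these exceptional events, some member is good whenever the core is. □

### 3.3 Size of a Scheme

**Theorem 1.** *A scheme for $f_{r,N,L}$ with $\Phi$ functions has at least $L^2N^{r-1}/2^{O(\sqrt{\log\Phi})}$ pairs.*

**Proof.** Write $f=f_{r,N,L}$. Every vertex occurs in a variable, so there are at most $3\Phi$ vertices. There are thus at most $(4\Phi)^{r+2}$ combinations of a small set and a member of $\mathcal F$. Since $\rho=2^{-O(h)}$, we can choose $h=O(\sqrt{\log\Phi})$ such that
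$$(4\Phi)^{r+2}\cdot4\cdot2^{-h^2}<\rho. \tag{1}$$

*Removing exceptional outcomes.* Given an event $\Gamma$, say that a small set $S$ *forces* $F\in\mathcal F$ if $F(G^\omega)=1$ for every $\omega\in\Gamma$ in which $S$ is good. Shrinking $\Gamma$ preserves forcing.

Start with the whole probability space as $\Gamma$. Suppose that all $p$ members of an aligned sunflower force some $F$, but its core does not. Remove from $\Gamma$ the event of Lemma 3 for this sunflower. The core now forces $F$. Repeat this step as long as possible.

Every step makes a new combination $(S,F)$ forcing. By (1), the total probability removed is less than $\rho$. By Lemma 2, every small set is still good for some $\omega\in\Gamma$, and therefore no small set forces $f$. We keep this $\Gamma$ from now on.

*Each chain has few minimal sets.* For a chain $\mathcal C$, let $\mathcal M(\mathcal C)$ consist of the small sets that are inclusion-minimal forcing sets for at least one member of $\mathcal C$. We claim that
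$$|\mathcal M(\mathcal C)|\le\Delta:=2^{r+3}(r+1)!\,p^{r+1},$$
however long the chain is.

Otherwise, more than $(r+1)!\,p^{r+1}$ of these sets meet the same parts, and they contain an aligned sunflower $S_1,\dots,S_p$. Let $S_i$ be minimal for $F_i\in\mathcal C$, numbered so that $F_1$ is the largest of the $F_i$. Every $S_i$ forces $F_1$, so the core forces $F_1$. The members are distinct and of equal size, so the core is a proper subset of $S_1$. This contradicts the minimality of $S_1$.

*Each pair serves few solutions.* Fix a solution $W$. Consider the input in which exactly the variables within $W$ equal $1$. Call $F$ *witnessed* if a small subset of $W$ forces it. The constant $1$ is witnessed by the empty set, and a variable $e_{auv}$ within $W$ by $\{a,u,v\}$. Rule 2 preserves this property.

The function $f$ is derived on this input but is not witnessed. So some application of rule 3, with a listed pair $(\mathcal C',\mathcal C'')$, leads from witnessed functions $F',F''$ to a function $F$ that is not witnessed. Choose minimal sets $S',S''\subseteq W$ forcing $F'$ and $F''$. Then $S'\in\mathcal M(\mathcal C')$ and $S''\in\mathcal M(\mathcal C'')$.

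If $S'\cup S''$ were small it would force $F$, because subsets of good sets are good. Hence it contains at least $r+2$ of the $r+3$ vertices of $W$. Such a set lies in at most $N$ solutions: a missing position is determined by the sum, and a missing ordinary vertex has $N$ choices.

Each listed pair thus accounts for at most $\Delta^2N$ solutions. There are at least $N^rL^2/2$ solutions and $\Delta=2^{O(h)}$, which proves the theorem. □

## 4 Expressing the Function by a Soft Regular Constraint

In this section the measure is *len*. It requires equally many insertions and deletions, and we use this balance as a counter that the automaton does not have to store.

### 4.1 Counting with Deletions

Let $\Sigma_0$ consist of the bits $0,1$, three *separators* $\mathtt t,\#_1,\#_2$, and one *end marker* for each separator. Let $\Sigma=\Sigma_0\cup\{\mathtt o,\mathtt b,\mathtt c,\mathtt ?\}$. This alphabet of twelve letters is fixed from now on.

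**Definition 5 (Counting automaton).** A *counting automaton* $\mathcal A$ is a nondeterministic automaton over $\Sigma_0$ with one initial state and at most two transitions, numbered $0$ and $1$, for each state and letter. Transitions on $\mathtt t$ have weight $0$ or $1$, and all others have weight $0$.

A *pattern* $w$ is a nonempty string of letters of $\Sigma_0$ and Boolean variables. An *instance* of $w$ for an input $G$ replaces each occurrence of a variable by a bit that is at most the value of that variable. The triple $(\mathcal A,w,P)$ *computes* $f$ if $f(G)=1$ exactly when some instance for $G$ has an accepting run of total weight $P$.

**Lemma 4.** *Let $(\mathcal A,w,P)$ compute $f$, and let $\mathtt t$ occur $K$ times in $w$. There is a DFA $M$ over $\Sigma$, depending only on $\mathcal A$ and of size linear in that of $\mathcal A$, with the following property. For every $n\ge3|w|+3P+1$, some projection expresses $f$ with cost bound $K+P$.*

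**Proof.** Encode transition number $i$ on letter $y$ by the *code word* $iy$. As the only exception, a transition of weight $0$ on $\mathtt t$ has the code word $i\,\mathtt{ot}$. Let $\mathcal R$ be the set of encodings of accepting runs, and let
$$L(M)=\mathtt o^*\ \mathcal R\ \mathtt c(\mathtt{bobc})^*.$$
A state and a code word determine the transition, so a DFA of linear size accepts this language.

Replace each symbol of $w$ by a *block* of domains:

- a letter $y\ne\mathtt t$ by $\{0,1\},\{y\}$;
- the letter $\mathtt t$ by $\{0,1\},\{\mathtt ?\},\{\mathtt t\}$;
- a variable $e$ by $\{0,1\}$ followed by a domain controlled by $e$.

Append singleton domains spelling $\mathtt c(\mathtt{bbc})^P$. Prepend domains $\{\mathtt o\}$ until there are $n$ in total.

Suppose that $f(G)=1$. Choose values that spell an instance and the transition numbers of an accepting run of weight $P$. Delete the $\mathtt ?$ at each of the $P$ transitions of weight $1$, replace every other $\mathtt ?$ by $\mathtt o$, and insert $\mathtt o$ into each $\mathtt{bb}$. These $K+P$ edits produce an accepted string of length $n$.

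Conversely, align a string $\sigma$ from the domains with some $\sigma'\in L(M)\cap\Sigma^n$ using at most $K+P$ edits. No accepted string contains $\mathtt ?$ or $\mathtt{bb}$. So each $\mathtt ?$ is deleted or substituted, and each $\mathtt{bb}$ has a letter deleted, a letter substituted, or an insertion between its letters. These are $K+P$ different edits, so there are no others.

In particular, every $\mathtt c$ of $\sigma$ is kept. In an accepted string, any two letters $\mathtt c$ have at least three letters between them. The edit in each $\mathtt{bb}$ is therefore an insertion. Since $|\sigma|=|\sigma'|$, exactly $P$ letters $\mathtt ?$ are deleted.

The first $\mathtt c$ of $\sigma$ is preceded in $\sigma'$ by a letter of $\Sigma_0$, so it is also the first $\mathtt c$ of $\sigma'$. Hence the edited blocks together form a string of $\mathcal R$. Each of them has the form $iy$ with $y\in\Sigma_0$, or the form $iy\mathtt t$ where $y$ replaces a $\mathtt ?$. Reading from left to right, each block is exactly one code word. Indeed, in the second form $y\neq\mathtt o$ would make the next code word begin with $\mathtt t$, which is impossible. The blocks thus spell an accepting run on an instance of $w$. Its weight is the number of deleted letters, which is $P$. So $f(G)=1$. □

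Our counting automata keep a *register* in their state, holding one vertex from each of certain ordinary parts. They use three operations.

- *Guess.* While reading $Z=0^{rN}$, the automaton fills prescribed entries of the register. At the $j$th letter of the $i$th group of $N$ letters, it may set the entry for $V_i$ to the $j$th vertex, if that entry is among those prescribed.
- *Test.* The *table* of $G_a$ lists its $\binom r2N^2$ variables in a fixed order. While reading a table, the automaton rejects unless the entries for all pairs in the register are $1$.
- *Select.* A *list* with separator $y$ has the form $y\,w_0\,y\,w_1\cdots y\,w_j$, followed by the end marker of $y$. The *records* $w_i$ contain neither $y$ nor its end marker. At each separator the automaton either skips the next record or processes it. It must process exactly one, and then ignores the rest of the list. In a $\mathtt t$-list, each skip before the chosen record has weight $1$, so selecting $w_i$ has weight $i$. All other transitions have weight $0$.

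For fixed $r$, each operation needs $O(N^2)$ states per content of the register.

### 4.2 Large Cost Bounds

In the first construction, the counter adds up the three positions.

**Lemma 5.** *For fixed $r\ge2$, the function $f_{r,N,L}$ is computed by a triple with $|w|=O(LN^2)$ and $K+P<4L$. The automaton has $O(N^{r+2})$ states and does not depend on $L$.*

**Proof.** The pattern is $Z$ followed by three $\mathtt t$-lists. The records of the $i$th list are the tables of the graphs $G_a$ with $a\in X_i$, in increasing order of $a$. The automaton guesses a vertex from every ordinary part. It then selects and tests one table from each list. Selecting positions $a_1,a_2,a_3$ has weight $a_1+a_2+a_3$. With $P=L-1$ this computes $f_{r,N,L}$, and $K=3L$. □

### 4.3 Small Cost Bounds

In the second construction $L=1$, so we ask for a common clique of three graphs. The counter remembers part of the clique while the register is reused for another part.

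**Lemma 6.** *Fix integers $r_1,r_2,g\ge0$ with $r=r_1+r_2+3g\ge2$. Then $f_{r,N,1}$ is computed by a triple with $|w|=O(N^{r_1+g+2})$ and $K+P\le3N^g$, whose automaton has $O(N^{r_2+g+2})$ states. If $g=0$, we can take $K=P=0$.*

**Proof.** Divide the ordinary parts into groups $E,H,A,B,C$ of sizes $r_1,r_2,g,g,g$. A *tuple* for a group consists of one vertex from each of its parts. The *name* $I(\mathbf a)$ of an $A$-tuple $\mathbf a$ is its indicator vector of length $rN$. While reading a name, the automaton can check that it agrees with the $A$-tuple in the register.

Let $\mathbf u$ be a tuple for some parts not held in the register. Form $T(\mathbf u)$ from the three tables by replacing, in the subscript of each variable, every vertex of these parts by the vertex of $\mathbf u$ in the same part. The automaton tests $T(\mathbf u)$ as if its register also held the first vertex of each of these parts. This checks that $\mathbf u$ and the register together form a clique in all three graphs, without storing $\mathbf u$.

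The pattern and the automaton have three stages.

1. The pattern has $Z$, followed by a $\mathtt t$-list of the names of all $A$-tuples. The automaton guesses an $A$-tuple $\mathbf a$ and an $H$-tuple $\mathbf h$. It selects a name and checks that it is $I(\mathbf a)$.
2. The pattern has a $\#_1$-list with one record for each $E$-tuple $\mathbf e$, and the automaton selects one. This record consists of two $\#_2$-lists.
   - The first has a record $T(\mathbf{eb})\,Z\,T(\mathbf{eb})$ for each $B$-tuple $\mathbf b$. The automaton selects one and performs the first test. It then forgets $\mathbf a$, guesses a $C$-tuple $\mathbf c$, and performs the second test.
   - The second has a record $T(\mathbf{ea}')\,Z\,I(\mathbf a')$ for each $A$-tuple $\mathbf a'$. The automaton selects one and performs the test. It then forgets $\mathbf c$, guesses an $A$-tuple, and checks that this tuple is $\mathbf a'$.
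3. The pattern has the $\mathtt t$-list of stage 1 with its records in reverse order. The automaton selects a name and checks that it is $I(\mathbf a')$.

If $\mathbf a$ and $\mathbf a'$ have indices $i$ and $i'$ in the first list, the run has weight $i+(N^g-1-i')$. This equals $P=N^g-1$ exactly when $\mathbf a=\mathbf a'$. In that case the tests concern the tuples $\mathbf{ehab}$, $\mathbf{ehbc}$ and $\mathbf{ehca}$, which cover all pairs of $\mathbf{ehabc}$. So some instance has an accepting run of weight $P$ exactly when the three graphs share an $r$-clique.

The register never holds more than $r_2+g$ vertices. The $\mathtt t$-lists and $\#_2$-lists have $O(N^{r_1+g})$ records in total, each of length $O(N^2)$, and $K=2N^g$. If $g=0$, we omit both $\mathtt t$-lists. □

## 5 Combining the Bounds

Let $M_0$ be the DFA given by Lemmas 4 and 5 for $r=2$ and $N=1$. Let $m_0$ be its number of transitions, which is an absolute constant.

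**Theorem 2.** *For every sufficiently large $n$ there is a cost bound $k\le n$ for which every checker for $M_0$ and the measure len has size at least $n^2/2^{O(\sqrt{\log n})}$. Here program checkers have range bounded by a fixed polynomial in $n$.*

**Proof.** By Lemmas 4 and 5, a projection expresses $f_{2,1,L}$ for some $L=\Theta(n)$, with cost bound at most $n$. By Lemma 1, a checker of size $s\le n^2$ gives a scheme with at most $2s$ pairs and $n^{O(1)}$ functions. Now apply Theorem 1. □

The main theorem treats the three parameters together.

**Theorem 3.** *Let $0<\varepsilon<1$ and let $n$ be sufficiently large in terms of $\varepsilon$. Let $m_0\le m\le n^{1/\varepsilon}$ and $0\le k\le n$. There are a DFA over $\Sigma$ with at most $m$ transitions and a cost bound at most $k$ for which every graph checker, every clause checker, and every program checker of range at most $n^{1/\varepsilon}$ for the measure len has size at least*
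$$n^{-\varepsilon}\,m\,\big(n+n\min(k,m)+k^2\big).$$

**Proof.** Put $\mu=\max(1,\min(k,m))$. It suffices to prove the bound $3n^{-\varepsilon}m\max(n\mu,k^2)$. Let $N=\lceil n^{\varepsilon/20}\rceil$ and $\lambda(y)=\lfloor\log_Ny\rfloor$, so that $y/N<N^{\lambda(y)}\le y$.

All values of $r$ below are bounded in terms of $\varepsilon$, and hence so are the constants in $O(\cdot)$. We need only consider checkers of size at most $n^2m$. Their schemes have $n^{O(1)}$ functions, so the loss in Theorem 1 is $n^{o(1)}$.

*Case 1: $n\mu\ge k^2$.* Suppose first that $m<N^3$. Take the language $1^*$ and cost bound $0$. Feasibility depends on each of the $n$ domains, so every checker has size at least $n/2\ge nm\mu/(2N^6)$.

Otherwise apply Lemmas 4 and 6 with
$$g=\max(0,\lambda(\mu)-3),\qquad r_1=\lambda(n)-3-g,\qquad r_2=\lambda(m)-3-g.$$
These numbers are nonnegative because $\mu\le\min(n,m)$ and $\lambda(n),\lambda(m)\ge3$. Also $r\ge\lambda(n)-3\ge2$. The DFA has $O(m/N)$ transitions and the projection needs length $O(n/N)$, so both fit for large $n$. The cost bound is $0$ if $g=0$, and at most $3N^g\le k$ otherwise. Finally,
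$$r-1=\lambda(n)+\lambda(m)+g-7\ge\lambda(n)+\lambda(m)+\lambda(\mu)-10.$$
By Lemma 1 and Theorem 1, every checker has size at least $nm\mu/(N^{13}n^{o(1)})$.

*Case 2: $k^2>n\mu$.* Put $L=\lfloor k/N^3\rfloor$. Since $k>\sqrt n\ge N^3$, we have $L\ge k/(2N^3)$.

If $m\ge N^5$, apply Lemmas 4 and 5 to $f_{r,N,L}$ with $r=\lambda(m)-3$. The DFA has $O(m/N)$ transitions, and $N^{r-1}\ge m/N^5$. If $m<N^5$, use $M_0$ and $f_{2,1,L}$ instead. In both situations the projection needs length $O(LN^2)=O(n/N)$, and the cost bound is less than $4L\le k$. By Lemma 1 and Theorem 1, every checker has size at least
$$\frac{L^2m}{N^5n^{o(1)}}\ge\frac{k^2m}{N^{11}n^{o(1)}}.$$

Since $N^{13}n^{o(1)}\le n^\varepsilon/3$ for large $n$, the required bound follows in both cases. □

By Proposition 1, Theorem 3 is tight for graphs and programs up to a factor $O(n^\varepsilon)$ when $k\le m$, and also when $k=\Omega(n)$. Its case $k=0$ applies to the original measures.

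**Corollary 1.** *Let $\varepsilon$, $n$, $m$ and the range of programs be as in Theorem 3. There is a DFA over $\Sigma$ with at most $m$ transitions for which every checker for `regular` has size at least $n^{1-\varepsilon}m$. The same holds for the measures var and edit with cost bound $0$.*

**Proof.** With cost bound $0$, each of the three measures gives the hard constraint. Apply Theorem 3 with $k=0$. □

A filtering method for a soft constraint must handle $D_z=\{0\}$. So, in this range of $m$, the worst-case size $O(nm)$ of the graphs in [11] cannot be reduced by any fixed power of $n$, even over a fixed alphabet. The same is true of the clause decomposition of the hard constraint in [3].

## 6 Conclusion

We have bounded how far the soft regular constraint can be improved by shortest path graphs, by monotone dynamic programs with polynomially bounded values, and by unit propagation. For automata of polynomial size, the graphs of van Hoeve, Pesant and Rousseau are nearly optimal for their own measures. Requiring the repaired string to keep its length costs a further factor of almost $k$ when $k\le m$, and of almost $n$ when the cost bound is unrestricted.

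Two gaps remain. When $k$ is much larger than $m$ and much smaller than $n$, our lower bound is below the upper bound of Proposition 1. For clauses, writing the costs of Proposition 1 in unary takes another factor $k+1$, and we do not know whether it is needed.

Algorithms outside the three methods can do better on our instances. For example, the function behind Theorem 2 can be evaluated in nearly linear time by the fast Fourier transform.
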